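\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\cP}{\mathcal P}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent{\bf #1}\par\nopagebreak}
\newcommand{\pf}{\par\vspace{0.3cm}\noindent Proof: }
\newcommand{\eop}{\hfill$\Box$\par\vspace{0.3cm}}

\begin{document}

\title{$H^2$ Performance of Interval Systems: NP-Hardness, and an Approximation Scheme under a Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that computing the worst-case $H^2$ performance of an interval plant under unity feedback is NP-hard, even when the numerator is fixed. On the other hand, if the loop remains stable when all intervals are widened by a factor $1+\mu$, then a plant within a factor $1-\varepsilon$ of the worst case can be found in time $\poly(L)\exp(O(\log^2\frac1{\varepsilon\mu}))$, where $L$ is the input length. The algorithm rests on a version of Kharitonov's rectangle that describes all frequencies simultaneously. Up to an error $\eta$ relative to the uncertainty, the frequency responses of the family are the paths of a layered graph of width $\exp(O(\log^2\frac1\eta))$. This bound does not depend on the order of the plant, and its exponent is optimal up to a constant factor.
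\end{abstract}

\section{Introduction}

Kharitonov's theorem \cite{Khar} decides the stability of an interval polynomial of any order from four of its members. Its geometric explanation is that the values of the family at one frequency fill a rectangle \cite{Das}. Together with the edge theorem \cite{BHH}, it led to similar reductions for performance. Chapellat, Dahleh and Bhattacharyya \cite{CDB} showed that sixteen plants determine the worst-case $H^\infty$ norm of a stable interval plant. Wang \cite{Wang} showed that twelve suffice for the sensitivity function under unity feedback.

These reductions treat one frequency at a time. An output variance, an integral squared error or a time response involves all frequencies together, and for such indices much less is known. Schwarz, Dasgupta and Nagpal \cite{SDN} proved that the largest $H^2$ norm occurs at a corner of the coefficient box, but the number of corners is exponential in the order. For step responses, even vertices and segments are insufficient \cite{BTV}. Multiplier methods \cite{Fer} give upper bounds that may be conservative, and branch and bound \cite{BB} has no polynomial bound in the number of parameters. The classical hardness theorems for interval matrices \cite{PR,Nem,CD} do not cover a scalar interval plant, for which stability is easy.

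In this paper we show that efficient worst-case analysis extends to the $H^2$ norm approximately but, unless ${\rm P}={\rm NP}$, not exactly.

\begin{itemize}
\item The frequency responses of any interval plant are represented, to accuracy $\eta$ relative to the uncertainty, by the paths of a layered graph. The smallest width that suffices for all families is $\exp(\Theta(\log^2\frac1\eta))$ (Theorem 2.1).
\item For an arbitrary fixed stabilizing controller and stable weight, approximating the worst-case $H^p$ norm ($p\ge2$ an integer) or time response of a strictly proper closed-loop map becomes a longest path problem. Its size is linear in the plant order. It is quasi-polynomial in $1/\varepsilon$ and in a bound $\kappa$ on the relative variation of the characteristic polynomial (Theorem 2.2).
\item For the $H^2$ norm under unity feedback, $\kappa$ can be replaced by the reciprocal of the real parametric stability margin $\mu$. Arbitrarily lightly damped systems are thus covered (Theorem 2.3).
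\item The exact $H^2$ problem is NP-hard, even with a fixed numerator and $\kappa=\mu=1$ (Theorem 2.4). Unless ${\rm P}={\rm NP}$, no testing set constructible in polynomial time can play the role of Wang's twelve plants.
\end{itemize}

To our knowledge, neither the hardness nor an approximation scheme polynomial in the order was known. Several ingredients have precedents. Exponential sums are compressed to a few parameters in fast Laplace transforms \cite{Rok}, and rounded states form narrow layered graphs in knapsack algorithms \cite{GKM}. The exponent $\log^2\frac1\eta$ is that of the metric entropy of analytic functions \cite{KT}. Lemma 2.4 is an instance of Nevanlinna's parametrization for the moment problem \cite{Akh}, with a parameter that we build from Kharitonov polynomials.

\section{Main Results}

Let $\cP$ be the family of plants $P=(g,f)$,
\[
g(s)=\sum_{k=0}^m b_ks^k,\qquad f(s)=\sum_{k=0}^n a_ks^k,\qquad m<n,
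\]
whose coefficients range independently over closed real intervals. Let $(g_0,f_0)$ be its center, and let $\cP(\rho)$ be the family with the same center and all radii multiplied by $\rho$. A plant is \emph{closed-loop stable} if $f+g$ is a Hurwitz polynomial of degree $n$. For a real, stable, strictly proper $G$, put
\[
\|G\|_p^p=\frac1\pi\int_0^\infty|G(j\omega)|^p\,d\omega .
\]
In algorithmic statements all data are rational, polynomials are given by their full coefficient lists, $L$ is the total bit length, and time means bit operations.

Divide the coefficients into four \emph{blocks}: the even and the odd coefficients of $f$, and those of $g$. In a block, write the coefficient of $s^k$ as its midpoint plus $(-1)^{\lfloor k/2\rfloor}r_kx_k$, with $r_k\ge0$ and $x_k\in[-1,1]$. Put $r_k=0$ for indices outside the block, and define
\begin{equation}\label{pi}
R(\omega)=\sum_k r_k\omega^k,\qquad
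\pi_\omega(k)=\frac{r_k\omega^k}{R(\omega)},\qquad
z_x(\omega)=\sum_k x_k\pi_\omega(k).
\end{equation}
Blocks without uncertainty are omitted throughout. The probability vector $\pi_\omega$ extends continuously to $\omega\in[0,\infty]$. Numbering the blocks from 1 to 4, we have
\begin{equation}\label{rect}
f(j\omega)=f_0(j\omega)+R_1z_1+jR_2z_2,\qquad
g(j\omega)=g_0(j\omega)+R_3z_3+jR_4z_4 .
\end{equation}
We call $z_P=(z_1,\dots,z_4):[0,\infty]\to[-1,1]^4$ the \emph{profile} of $P$. Every constant in $[-1,1]^4$ is a profile, and the constants in $\{-1,1\}^4$ belong to the sixteen Kharitonov plants. We want to describe the nonconstant profiles.

A \emph{trellis} consists of a partition of $[0,\infty]$ into consecutive intervals $I_1,\dots,I_M$, finite sets of nodes $V_1,\dots,V_M$, some edges from each $V_i$ to $V_{i+1}$, and a label $c(v)\in[-1,1]^4$ on every node. Its \emph{width} is $\max_i|V_i|$. A path $(v_1,\dots,v_M)$ and a plant $P$ are \emph{$\eta$-close} if
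\[
\|z_P(\omega)-c(v_i)\|_\infty\le\eta\qquad\text{for all }i\text{ and all }\omega\in I_i .
\]
The trellis is an \emph{$\eta$-trellis for $\cP$} if every plant in $\cP$ is $\eta$-close to a path, and every path is $\eta$-close to a plant in $\cP$.

The next two lemmas concern one block. Let $1/\theta\ge2$ be an integer and put $\tau=\theta^4$. Expectations refer to $k$ distributed according to $\pi_\omega$, and a dot denotes $d/d\log\omega$. By (\ref{pi}),
\begin{equation}\label{cov}
\frac{d\,\mathbb E\phi(k)}{d\log\omega}=\operatorname{Cov}(k,\phi(k)),\qquad
\|\dot\pi_\omega\|_1=\mathbb E|k-\mathbb Ek|\le n .
\end{equation}
In particular, each $\pi_\omega(k\le l)$ is nonincreasing in $\omega$.

\head{Lemma 2.1}
There are $0<\omega_1<\dots<\omega_M<\infty$, with $M\le1+2n/\theta$, such that
\[
\|\pi_{\omega_{i+1}}-\pi_{\omega_i}\|_1\ge\theta,\qquad
\|\pi_\omega-\pi_{\omega_i}\|_1\le2\theta\quad(\omega\in I_i).
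\]
Here $I_1,\dots,I_M$ arise by cutting $[0,\infty]$ at $\omega_2,\dots,\omega_M$, with $\omega_i\in I_i$. The $\omega_i$ are rational and can be found in time $\poly(L,1/\theta)$.

\pf
Near $0$ and near $\infty$, $\pi_\omega$ concentrates at a single index. So there are $\omega_1<\bar\omega$ of polynomial bit length such that $\pi_\omega$ ranges over a set of diameter at most $\theta$ on each of $[0,\omega_1]$ and $[\bar\omega,\infty]$. Scan a rational grid from $\omega_1$ to $\bar\omega$ whose consecutive ratios are at most $1+\theta/n$. Let $\omega_{i+1}$ be the first grid point after $\omega_i$ at which the distance from $\pi_{\omega_i}$ is at least $\theta$. Both inequalities follow from (\ref{cov}). Finally,
\[
\|\pi_\omega-\pi_{\omega'}\|_1\le2\sum_{l=0}^{n-1}|\pi_\omega(k\le l)-\pi_{\omega'}(k\le l)|,
\]
and monotonicity gives $(M-1)\theta\le2n$.
\eop

At each $\omega_i$ we split the coefficients into a lower and an upper part. Write $\pi=\pi_{\omega_i}$. Let $k_-$ be the least index with $\pi(k\le k_-)\ge\tau$, and let $k_+$ be the greatest index with $\pi(k\ge k_+)\ge\tau$. Since $2\tau<1$, we have $k_-\le k_+$. Put
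\[
k_*=\frac{k_-+k_+}2,\qquad D=\frac{k_+-k_-}2,\qquad
\chi_i(k)=\begin{cases}1,&k<k_*,\\ 1/2,&k=k_*,\\ 0,&k>k_*.\end{cases}
\]
Both $k_-$ and $k_+$ are nondecreasing in $i$, so $\chi_1\le\dots\le\chi_M$. For $q\ge0$ define the moments
\begin{align*}
m_q^-(x)&=\sum_{k=k_-}^{k_+}\chi_i(k)\,x_k\pi(k)\Big(\frac{k-k_*+D/2}{3D/2}\Big)^q,\\
m_q^+(x)&=\sum_{k=k_-}^{k_+}(1-\chi_i(k))\,x_k\pi(k)\Big(\frac{k-k_*-D/2}{3D/2}\Big)^q .
\end{align*}
If $D=0$ the fractions are read as $0$, and $0^0=1$. Note that $|m_q^\pm(x)|\le3^{-q}\|x\|_\infty$. Let $d$ be the least integer with $3^{-d}\le\tau^2$, and define the linear map
\[
\sigma_i(x)=\big(z_x(\omega_i),\,m_0^-(x),\dots,m_d^-(x),\,m_0^+(x),\dots,m_d^+(x)\big)\in[-1,1]^{2d+3}.
\]
The next lemma says that $\sigma_i$ controls the influence of the lower coefficients on the higher frequencies, and of the upper coefficients on the lower frequencies. It also says that these influences decay.

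\head{Lemma 2.2}
Let $x,x'\in[-1,1]^{n+1}$ satisfy $\|\sigma_i(x)-\sigma_i(x')\|_\infty\le2\tau^2$. Then
\begin{align*}
\Big|\sum_k\chi_i(k)(x_k-x_k')\pi_\omega(k)\Big|&\le4\theta^2e^{-(l-i)\theta/8}
&&(l\ge i,\ \omega\ge\omega_l),\\
\Big|\sum_k(1-\chi_i(k))(x_k-x_k')\pi_\omega(k)\Big|&\le4\theta^2e^{-(i-l)\theta/8}
&&(l\le i,\ \omega\le\omega_l).
\end{align*}

\pf
Reversing the order of the indices and of the frequencies exchanges the two statements, so we prove the first. Denote its left side by $X$. By continuity we may assume $\omega=\omega_ie^t$ with $0\le t<\infty$.

The terms with $k<k_-$ contribute at most $2\pi_\omega(k<k_-)\le2\tau$. With $c=k_*-D/2$ we have
\[
\pi_\omega(k)=\frac{\pi(k)e^{(k-c)t}}Z,\qquad
Z=\sum_k\pi(k)e^{(k-c)t}\ge\tau e^{(k_+-c)t}=\tau e^{3Dt/2}.
\]
Hence the remaining terms add up to
\[
\frac1Z\sum_{q\ge0}m_q^-(x-x')\frac{(3Dt/2)^q}{q!}.
\]
Every moment here has modulus at most $2\tau^2$: by hypothesis if $q\le d$, and by the bound $2\cdot3^{-q}$ if $q>d$. The sum thus has modulus at most $2\tau$, and $X\le4\tau$.

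For a second bound let $F(\omega)=\mathbb E\chi_i(k)$. At $\omega_i$, both $F$ and $1-F$ are at least $\tau/2$. By (\ref{cov}),
\begin{align*}
-\dot F&=-\mathbb E\big[(k-k_*)(\chi_i(k)-F)\big]
=F\,\mathbb E(k-k_*)_++(1-F)\,\mathbb E(k_*-k)_+\\
&\ge F(1-F)\,\mathbb E|k-k_*|\ \ge\ \tfrac12F(1-F)\|\dot\pi_\omega\|_1 .
\end{align*}
By Lemma 2.1, $\log\frac F{1-F}$ therefore drops by at least $\theta/2$ between consecutive points $\omega_l$. It follows that $X\le2F(\omega)\le4\tau^{-1}e^{-(l-i)\theta/2}$. The geometric mean of the two bounds, with weights $3/4$ and $1/4$, is the asserted bound.
\eop

\head{Theorem 2.1}
(i) For $0<\eta\le1/2$, every interval family $\cP$ has an $\eta$-trellis with $O(n/\eta)$ layers and width at most $\exp(C\log^2\frac1\eta)$, where $C$ is an absolute constant. The trellis depends only on the radii. It can be constructed, and a plant $\eta$-close to any given path can be found, in time $\poly(L)\exp(O(\log^2\frac1\eta))$.

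(ii) For $0<\eta\le1/300$ there is a family for which every $\eta$-trellis has width at least $2^{\lfloor\log_{300}(1/\eta)\rfloor^2}$.

\pf
(i) Consider first one block, and let $1/\theta=\lceil75/\eta\rceil$. Say that $x\in[-1,1]^{n+1}$ \emph{witnesses} a point $v\in(\tau^2\mathbb Z\cap[-1,1])^{2d+3}$ at layer $i$ if $\|\sigma_i(x)-v\|_\infty\le\tau^2$. Let $V_i$ consist of the points that have a witness, each labeled by its first coordinate. Join $v\in V_i$ to $v'\in V_{i+1}$ if they have a common witness. Each node and edge is tested, and a witness is found, by a linear program of polynomial size. The width is at most $(2\tau^{-2}+1)^{2d+3}=\exp(O(\log^2\frac1\eta))$.

Given $x$, round each $\sigma_i(x)$ to the grid. This gives a path, and by Lemma 2.1 it is $(2\theta+\tau^2)$-close to $x$.

Conversely, let $(v_1,\dots,v_M)$ be a path. Choose a witness $x^{(0)}$ of $v_1$, a common witness $x^{(i)}$ of $v_i$ and $v_{i+1}$ for $1\le i<M$, and a witness $x^{(M)}$ of $v_M$. With $\chi_0=0$ and $\chi_{M+1}=1$, define
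\[
x_k=\sum_{i=0}^M\big(\chi_{i+1}(k)-\chi_i(k)\big)x_k^{(i)} .
\]
This is a convex combination, so $|x_k|\le1$. For $0\le l\le M$, summation by parts gives the coordinatewise identity
\[
x-x^{(l)}=\sum_{i=1}^l\chi_i\cdot\big(x^{(i-1)}-x^{(i)}\big)
+\sum_{i=l+1}^M(1-\chi_i)\cdot\big(x^{(i)}-x^{(i-1)}\big).
\]
Since $x^{(i-1)}$ and $x^{(i)}$ both witness $v_i$, Lemma 2.2 applies to each term. Put $\omega_0=0$ and $\omega_{M+1}=\infty$. For $\omega_l\le\omega\le\omega_{l+1}$ we obtain
\[
|z_x(\omega)-z_{x^{(l)}}(\omega)|\le8\theta^2\sum_{t\ge0}e^{-t\theta/8}\le8\theta^2(1+8/\theta)\le72\theta .
\]
Moreover $x^{(l)}$ witnesses $v_{\max(l,1)}$. By Lemma 2.1, $x$ is therefore $75\theta$-close to the path.

For four blocks, use the common refinement of the four partitions and take quadruples of nodes. Between consecutive layers, a component follows an edge of its own trellis if its interval changes, and otherwise stays fixed. The paths are exactly the quadruples of paths. Since the blocks vary independently, (i) follows.

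(ii) Let $e=\lfloor\log_{300}(1/\eta)\rfloor$. Let only $a_0,a_2,\dots,a_{2e-2}$ be uncertain, with equal radii. With $t=\omega^2$, the profiles are $\sum_{k<e}x_{2k}t^k/\sum_{k<e}t^k$, and the denominator is at most $2^e$ on $[0,2]$. By Lagrange interpolation at equally spaced points, a polynomial of degree less than $e$ that is bounded by 1 on $[0,1]$ or on $[1,2]$ has coefficients of modulus at most $17^e$.

Suppose that paths $\eta$-close to $x$ and $x'$ share their node in the layer containing $\omega=1$. Follow the first path up to that node and the second path after it. The new path is $\eta$-close to some $x''$. Then $|z_x-z_{x''}|\le2\eta$ for $t\le1$, and $|z_{x'}-z_{x''}|\le2\eta$ for $t\ge1$. Hence
\[
\max_{k<e}|x_{2k}-x_{2k}'|\le4\eta\,34^e<2^{-e}.
\]
So the $2^{e^2}$ plants with all $x_{2k}\in2^{-e}\{1,\dots,2^e\}$ need distinct nodes in this layer.
\eop

We now apply the trellis to performance. Consider an index of the form
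\begin{equation}\label{index}
J(P)=\int_{[0,\infty]}\psi(\omega,z_P(\omega))^p\,d\nu(\omega),\qquad
\psi(\omega,z)=\frac{|N(\omega,z)|}{\Delta(\omega,z)},
\end{equation}
where $p\ge1$, $\nu$ is a positive measure, $N$ is affine in $z$, and $\Delta>0$ satisfies
\begin{equation}\label{lip}
\Delta(\omega,z)\le(1+\kappa\|z-z'\|_\infty)\,\Delta(\omega,z'),\qquad z,z'\in[-1,1]^4 .
\end{equation}
Put $\Lambda=1+2\kappa$ and assume $J^*=\sup_{\cP}J<\infty$. Give each node $v\in V_i$ of an $\eta$-trellis the weight $\int_{I_i}\psi(\omega,c(v))^pd\nu$.

\head{Lemma 2.3}
If $P$ is $\eta$-close to a path, then $J(P)$ differs from the weight of the path by at most $16p\Lambda^{p+1}\eta J^*$. Consequently, a plant $\eta$-close to a heaviest path satisfies $J(P)\ge(1-32p\Lambda^{p+1}\eta)J^*$.

\pf
Fix $\omega$, and let $N^*$ and $\psi^*$ be the maxima of $|N|$ and $\psi$ over $\{-1,1\}^4$. Since $N$ is affine, $|N(z)|\le N^*$ and $|N(z)-N(z')|\le N^*\|z-z'\|_\infty$. By (\ref{lip}), $N^*/\Delta(z)\le\Lambda\psi^*$ and $|1/\Delta(z)-1/\Delta(z')|\le\kappa\|z-z'\|_\infty/\Delta(z)$. Thus
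\begin{equation}\label{psi}
\psi(z)\le\Lambda\psi^*,\qquad|\psi(z)-\psi(z')|\le\Lambda^2\psi^*\|z-z'\|_\infty .
\end{equation}
So $\psi^p$ has Lipschitz constant at most $p\Lambda^{p+1}(\psi^*)^p$. The constants in $\{-1,1\}^4$ are profiles, whence $\int(\psi^*)^pd\nu\le16J^*$. This proves the first assertion. Apply it to a heaviest path, and to a path close to an arbitrary plant, to get the second.
\eop

The weights needed below can be computed with sufficient accuracy. Apart from two explicit point masses, each is the integral of a function $\Gamma\ge0$ over a set defined by polynomial inequalities in $\omega$. Here $\Gamma^2$ is a rational function, all coefficients are rational and of polynomial length, and $(1+\omega^2)\Gamma$ is bounded on the set. By the standard root bounds, it is then bounded by $2^{\poly}$, where $\poly$ means polynomial in $L$ and $\log\frac1\eta$.

Locate the end points of the set and the real parts of the zeros and poles of $\Gamma^2$ \cite{Pan}. Discard their $2^{-b}$-neighborhoods and the range $\omega>2^b$. On the rest use a mesh whose cells have length of order $\eta/(1+\deg\Gamma^2)$ times their distance to these points. There are $\poly(L,b,1/\eta)$ cells, and $\log\Gamma$ varies by $O(\eta)$ on each. We obtain each weight with relative error $O(\eta)$ plus absolute error $2^{\poly-b}$.

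Either the transfer function vanishes for all Kharitonov plants, in which case $J^*=0$, or $J^*\ge2^{-\poly}$. A polynomial $b$ therefore makes the total error on every path $O(\eta J^*)$, provided $\eta\le1/(16p\Lambda^{p+1})$. A heaviest path is then found by dynamic programming.

With a fixed controller and a fixed weight, the sensitivity function and the other usual closed-loop maps have the form
\[
G_P=\frac{Af+Bg}{Uf+Vg}
\]
for fixed real polynomials $A,B,U,V$.

\head{Theorem 2.2}
Suppose that $Uf+Vg$ is Hurwitz and $G_P$ is strictly proper for every $P\in\cP$. Suppose that a number $\kappa$ is given such that
\begin{equation}\label{kappa}
|U|(R_1+R_2)+|V|(R_3+R_4)\le\kappa\,|Uf+Vg|\qquad(s=j\omega,\ \omega\ge0,\ P\in\cP).
\end{equation}
Let $0<\varepsilon\le1/2$ and $\ell=\log\frac{1+\kappa}\varepsilon$.

(i) For each fixed integer $p\ge2$, a plant $P\in\cP$ with $\|G_P\|_p^p\ge(1-\varepsilon)\max_{\cP}\|G\|_p^p$ can be found in time $\poly(L)e^{O(\ell^2)}$.

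(ii) Let $y_P(t)$ be the output of $G_P$ at a given time $t$, for a given real input $u\in L^2(0,\infty)$. A longest path problem with $ne^{O(\ell^2)}$ nodes, whose weights are explicit integrals in one variable, yields a plant $P\in\cP$ with
\[
y_P(t)\ge\sup_{P'\in\cP}y_{P'}(t)-\varepsilon\|u\|_2\max_{\cP}\|G\|_2 .
\]

\pf
Substitute (\ref{rect}) into $G_P$, and call the result $G(\omega,z)$. Then $\|G_P\|_p^p$ has the form (\ref{index}) with $N=Af+Bg$, $\Delta=|Uf+Vg|$ and $d\nu=d\omega/\pi$. Inequality (\ref{kappa}) implies (\ref{lip}). Part (i) follows from Theorem 2.1 and Lemma 2.3, with $\eta$ a small constant multiple of $\varepsilon\Lambda^{-p-1}$.

For (ii), use $y_P(t)=\frac1\pi\re\int_0^\infty G_P(j\omega)\hat u(j\omega)e^{j\omega t}d\omega$. Give $v\in V_i$ the same integral over $I_i$ as its weight, with $G(\omega,c(v))$ in place of $G_P(j\omega)$. The argument for (\ref{psi}) also gives $|G(\omega,z)-G(\omega,z')|\le\Lambda^2\psi^*\|z-z'\|_\infty$. By the Cauchy--Schwarz inequality, $y_P(t)$ differs from the weight of an $\eta$-close path by at most $4\Lambda^2\eta\|u\|_2\max_{\cP}\|G\|_2$. Take $\eta=\varepsilon/(8\Lambda^2)$.
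\eop

The step response at time $t$ is the case where $u$ is the indicator function of $[0,t]$.

The constant $\kappa$ is large when a sharp resonance moves with the parameters, even if the family is far from instability. For the $H^2$ norm under unity feedback, the next identity removes this difficulty. It spreads each resonance over the whole band in which it can move, without changing the integral.

\head{Lemma 2.4}
Let the interval family $0<\underline h_k\le h_k\le\overline h_k$, $0\le k\le n$, be Hurwitz. Write its value set at $j\omega$, $\omega>0$, as $[E_1,E_2]+j[O_1,O_2]$, with even polynomials $E_1,E_2$ and odd polynomials $O_1,O_2$ in $\omega$. Let $h$ be a member such that $h(j\omega)=E+jO$ is interior to this rectangle for all $\omega>0$. Then for every real $g=\sum_{k<n}b_ks^k$,
\begin{equation}\label{band}
\begin{split}
\Big\|\frac gh\Big\|_2^2={}&\frac{b_0^2}{2h_0(h_1+ch_0)}+\frac{b_{n-1}^2}{2h_n(h_{n-1}+c'h_n)}\\
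&+\frac1\pi\int_\Omega\frac{|g(j\omega)|^2\sqrt{|E_1E_2O_1O_2|}}{E^2|O_1O_2|+O^2|E_1E_2|}\,d\omega,
\end{split}
\end{equation}
where $\Omega=\{\omega>0:E_1E_2O_1O_2<0\}$ and
\[
c=\Big(\frac{\underline h_1\overline h_1}{\underline h_0\overline h_0}\Big)^{1/2},\qquad
c'=\Big(\frac{\underline h_{n-1}\overline h_{n-1}}{\underline h_n\overline h_n}\Big)^{1/2}.
\]

\pf
Let $\omega$ be complex with $\im\omega>0$. Since $h$ is Hurwitz, $|E+jO|=|h(j\omega)|<|h(-j\omega)|=|E-jO|$. Hence $E\ne0$ and $\im(O/E)>0$. The same holds for $O_1/E_1$ and $O_2/E_2$, which come from Kharitonov polynomials. With principal square roots, put
\[
W=\sqrt{O_1/E_1}\,\sqrt{O_2/E_2},\qquad
\Psi=\frac{g(j\omega)g(-j\omega)\,(j-W)}{(O+WE)(O+jE)} .
\]
Then $\im W>0$, so $\Psi$ is analytic in the upper half plane.

We claim that $\Psi$ extends continuously to real $\omega\ne0$. There $O+jE\ne0$. The rectangle excludes the origin, so at least one of $E_1E_2$ and $O_1O_2$ is positive. There are four cases.
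\begin{itemize}
\item If both are positive, $W$ is real and has the sign of $O/E$. So $O+WE\ne0$.
\item If one is negative, $W=j\,|O_1O_2/(E_1E_2)|^{1/2}$. Again $O+WE\ne0$.
\item If $O_1O_2=0$, then $W=0$, and $O\ne0$ because $h(j\omega)$ is interior.
\item If $E_1E_2=0$, then $W=\infty$ and $E\ne0$. So $\Psi$ has a finite limit.
\end{itemize}

Denote the first two terms of (\ref{band}) by $\alpha/2$ and $\beta/2$. At the origin $W\sim c\omega$, so $\omega\Psi\to\alpha$. At infinity there are two cases. If $n$ is even, then $O/E\sim-h_{n-1}/(h_n\omega)$ and $W\sim-c'/\omega$. If $n$ is odd, then $O/E\sim h_n\omega/h_{n-1}$ and $W\sim\omega/c'$. In both cases $\omega\Psi\to-\beta$. Cauchy's theorem on a large half disc, indented at the origin, gives $\int_{\mathbb R}\im\Psi\,d\omega=\pi(\alpha+\beta)$. Almost everywhere on the real axis,
\[
\im\Psi=\frac{|g|^2}E\im\Big(\frac1{O+WE}-\frac1{O+jE}\Big)
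=\frac{|g|^2}{E^2+O^2}-\frac{|g|^2\im W}{|O+WE|^2}.
\]
The last term is even in $\omega$. For $\omega>0$ it vanishes off $\Omega$, and on $\Omega$ it equals the integrand in (\ref{band}). Division by $2\pi$ gives the formula.
\eop

Let $S=f/(f+g)$ be the sensitivity function. Since $S(\infty)=1$, the natural $H^2$ index is
\[
J_2(P)=\|1-S\|_2^2=\Big\|\frac g{f+g}\Big\|_2^2 .
\]

\head{Theorem 2.3}
Let $0<\varepsilon\le1/2$ and $0<\mu\le1$, and suppose that every plant in $\cP(1+\mu)$ is closed-loop stable. Then a plant $P\in\cP$ with $J_2(P)\ge(1-\varepsilon)\max_{\cP}J_2$ can be found in time
\[
\poly(L)\exp\Big(O\Big(\log^2\frac1{\varepsilon\mu}\Big)\Big).
\]

\pf
The polynomials $h=f+g$ form an interval family, and we may assume that their coefficients are positive. Put $R_e=R_1+R_3$, $R_o=R_2+R_4$ and $(f_0+g_0)(j\omega)=E_0+jO_0$. Widen this family by the factor $1+\mu$, and then add $\delta>0$ to the radii of $h_0$ and $h_1$. Halve $\delta$ until Kharitonov's test succeeds. This takes polynomially many steps, because at $\delta=0$ the Hurwitz determinants are positive rationals of polynomial length. For the enlarged family,
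\[
E_{1,2}=E_0\mp\big((1+\mu)R_e+\delta\big),\qquad
O_{1,2}=O_0\mp\big((1+\mu)R_o+\delta\omega\big).
\]
Lemma 2.4 now applies to every $P\in\cP$, with the same $E_1,E_2,O_1,O_2$. We show that (\ref{band}) has the form (\ref{index}), (\ref{lip}) with $p=2$ and $\kappa=3\mu^{-3/2}$.

The coefficients $b_0,h_0,h_1$ are affine in $z_P(0)$, and $b_{n-1},h_{n-1},h_n$ are affine in $z_P(\infty)$. Each $h_k$ exceeds $\mu$ times its radius in $\cP$, so these $h_k$ satisfy (\ref{lip}) with $\kappa=1/\mu$. So do the square roots of the first two denominators in (\ref{band}). These two terms correspond to unit masses of $\nu$ at $0$ and $\infty$.

On $\Omega$ take $N=g(j\omega)$, $d\nu=\frac1\pi\sqrt{|E_1E_2O_1O_2|}\,d\omega$ and
\[
\Delta=\big(E^2|O_1O_2|+O^2|E_1E_2|\big)^{1/2}.
\]
The closure of $\Omega$ is a compact subset of $(0,\infty)$, and $\Delta>0$ on it. By the triangle inequality, (\ref{lip}) follows once we show
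\begin{equation}\label{need}
R_e\sqrt{|O_1O_2|}+R_o\sqrt{|E_1E_2|}\le3\mu^{-3/2}\Delta .
\end{equation}
By symmetry, assume $E_1E_2<0<O_1O_2$. Then $|O_0|\ge(1+\mu)R_o$, and $|O|\ge|O_0|-R_o$ gives
\[
|O|\ge\mu R_o,\qquad|O|\ge\tfrac\mu2|O_0|\ge\tfrac\mu2\sqrt{O_1O_2}.
\]
The first inequality bounds the second term of (\ref{need}) by $\Delta/\mu$. The second gives $\Delta^2\ge O_1O_2\,(E^2+\frac{\mu^2}4|E_1E_2|)$. If $|E_0|\ge(1+\mu/2)R_e$, then $E^2\ge\mu^2R_e^2/4$. Otherwise $|E_1E_2|\ge(1+\mu)^2R_e^2-E_0^2\ge\mu R_e^2$. In both cases $\Delta^2\ge\mu^3R_e^2O_1O_2/4$, which proves (\ref{need}).

Now apply Theorem 2.1 and Lemma 2.3, with $\eta$ a small constant multiple of $\varepsilon\mu^5$.
\eop

If $a_0=0$ throughout the family, the same proof applies with the numerator $f(s)/s$ in place of $g$. The index is then the integral squared error for a step command.

The question of how much uncertainty an $H^2$ specification tolerates (see \cite{ZGS}) can be answered approximately without any assumption on the margin.

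\head{Corollary 2.1}
Given any $\cP$, $\gamma>0$ and $0<\varepsilon\le1/2$, one of the following can be done in time $\poly(L)\exp(O(\log^2\frac1\varepsilon))$:

(a) certify that every plant in $\cP$ is closed-loop stable and has $J_2\le\gamma$;

(b) exhibit a plant in $\cP(1+\varepsilon)$ that is not closed-loop stable or has $J_2>(1-\varepsilon)\gamma$.

\pf
Apply Kharitonov's test, including the check of the leading coefficient, to $\cP(1+\varepsilon)$. If it fails, we have (b). Otherwise apply Theorem 2.3 with $\mu=\varepsilon$, and compare the rational number $J_2(P)$ with $(1-\varepsilon)\gamma$.
\eop

Finally we show that the exact problem is intractable. We use the following case of the corner theorem.

\head{Lemma 2.5 \cite{SDN}}
Let $h$ range over a Hurwitz interval family of degree $n$ with fixed leading coefficient, and let $g$ be a fixed real polynomial of degree less than $n$. Then the maximum of $\|g/h\|_2$ is attained at a corner of the coefficient box.

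\head{Theorem 2.4}
Deciding whether $\max_{\cP}J_2\ge\gamma$, for given $\cP$ and rational $\gamma$, is NP-hard. This holds even if $g$ is fixed, all plants in $\cP(2)$ are closed-loop stable, and (\ref{kappa}) holds with $U=V=1$ and $\kappa=1$.

\pf
We reduce from the maximum cut problem \cite{GJS} for a graph with vertices $1,\dots,N$ and edge set $\mathcal E$. Each vertex receives two adjacent uncertain coefficients. We choose the numerator so that the gradient of $J_2$ vanishes, while its Hessian ties each pair together and couples the pairs as in the graph. Below, $C$ denotes absolute constants, and $Q$ is a large integer that will be fixed independently of the graph.

\medskip\noindent\emph{Step 1: the denominator.}
Put $k_i=2(i+2Ni^2)$ and $K=k_N$. The midpoints $m_{ii'}=(k_i+k_{i'})/2$, $i\le i'$, are distinct, because $m_{ii'}$ determines $i+i'$ and $i^2+i'^2$. For $0\le k\le K$ and $l=2,3$, define
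\[
h^0(s)=\prod_{r=0}^K(1+s/Q^r)^5,\qquad
e_k(s)=\frac{Q^{-5k(k-1)/2}s^{5k}}{h^0(s)},\qquad
u_{k,l}(s)=(s/Q^k)^le_k(s).
\]
Thus $n=5K+5$. We have $e_k(Q^k\zeta)=\rho_k(\zeta)/(1+\zeta)^5$, where
\[
\rho_k(\zeta)=\prod_{r=1}^k(1+Q^{-r}/\zeta)^{-5}\prod_{r=1}^{K-k}(1+Q^{-r}\zeta)^{-5}.
\]
For each imaginary $\zeta\ne0$ we have $|\rho_k|\le1$, and $\rho_k\to1$ as $Q\to\infty$, uniformly in $k$ and $K$. From now on $s=j\omega$ with $\omega>0$. With $\lambda_k=\min(\omega/Q^k,Q^k/\omega)$, we have $|u_{k,l}|\le\lambda_k^2$.

The closed-loop polynomials will be
\begin{equation}\label{fam}
h=h^0(1+\delta u),\qquad u=\sum_{i=1}^N(x_iu_{k_i,2}+y_iu_{k_i,3}),\qquad x_i,y_i\in[-1,1],
\end{equation}
with $0<\delta\le1/(8N)$. The $h^0u_{k,l}$ are monomials of distinct degrees less than $n$, so this is an interval family with fixed leading coefficient. Since $\sum_{i,l}|u_{k_i,l}|\le2N$, the family with doubled radii is Hurwitz by zero exclusion, and (\ref{kappa}) holds with $\kappa=1$.

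\medskip\noindent\emph{Step 2: a family of numerators.}
For $t\in\mathbb R^3$ put
\[
Y_t(\varphi)=1+\tfrac65\cos2\varphi+\tfrac25\cos4\varphi+t_1\cos2\varphi+t_2\cos3\varphi+t_3\cos4\varphi .
\]
Since $Y_0=\frac45(\cos2\varphi+\frac34)^2+\frac3{20}$, we have $Y_t>0$ when $\|t\|_\infty\le1/30$. There is a unique polynomial $v_t$ of degree at most 4 with $Y_t(\varphi)=\cos^8(\varphi/2)\,v_t(\tan^2(\varphi/2))$. Given $\mathbf t=(t^{(0)},\dots,t^{(K)})$, define the even polynomial $w$ and the functional $\langle\cdot\rangle$ by
\begin{equation}\label{w}
\frac{w(\omega)}{|h^0|^2}=\sum_{k=0}^KQ^{-k}v_{t^{(k)}}(\omega^2/Q^{2k})\,|e_k|^2,\qquad
\langle\Phi\rangle=\frac1\pi\int_0^\infty\Phi\,\frac w{|h^0|^2}\,d\omega .
\end{equation}
If $\|\mathbf t\|_\infty\le1/30$, then $w$ is positive on $\mathbb R$ and has degree $2n-2$. Hence $w=|g(j\omega)|^2$ for a real Hurwitz polynomial $g$ of degree $n-1$.

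Under the substitution $\omega=Q^k\tan(\varphi/2)$, the $k$-th term of (\ref{w}) contributes
\begin{equation}\label{term}
\frac1{2\pi}\int_0^\pi\Phi\,Y_{t^{(k)}}|\rho_k|^2\,d\varphi
\end{equation}
to $\langle\Phi\rangle$. Here $d\varphi\le2\lambda_k\,d\omega/\omega$. Also $\lambda_k\lambda_m\le Q^{-|k-m|}$, so in this variable
\begin{equation}\label{leak}
\int_0^\pi\lambda_m^2\,d\varphi\le4Q^{-|k-m|}.
\end{equation}
In particular, $\langle\lambda_m^2\rangle\le C$ and $\langle1\rangle\le C(K+1)$ when $\|\mathbf t\|_\infty\le1/30$.

Define the symmetric real bilinear form $\mathcal B(a,b)=\langle\re(a\bar b+2ab)\rangle$. Expanding $|1+\delta u|^{-2}$ gives, for such $\mathbf t$,
\begin{equation}\label{taylor}
\|g/h\|_2^2=\langle1\rangle-2\delta\langle\re u\rangle+\delta^2\mathcal B(u,u)+O(\delta^3N^3K),
\end{equation}
with an absolute implied constant.

\medskip\noindent\emph{Step 3: prescribing the gradient and the couplings.}
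For $0\le m\le K$ consider the three functions
\[
\Phi_m=\big(\re(u_{m,2}+u_{m,3}),\ \re(u_{m,2}-u_{m,3}),\ \re(u_{m,2}u_{m,3})\big).
\]
Each has modulus at most $2\lambda_m^2$. At $\omega=Q^m\tan(\varphi/2)$ they tend, as $Q\to\infty$, to
\[
-\tfrac14\sin^2\varphi\cos2\varphi,\qquad-\tfrac14\sin^2\varphi\cos3\varphi,\qquad\tfrac1{32}\sin^5\varphi\sin5\varphi .
\]
Expansion in cosines gives
\begin{equation}\label{local}
\begin{gathered}
\frac1\pi\int_0^\pi Y_t\sin^2\varphi\cos2\varphi\,d\varphi=\frac{2t_1-t_3}8,\qquad
\frac1\pi\int_0^\pi Y_t\sin^2\varphi\cos3\varphi\,d\varphi=\frac{t_2}4,\\
\frac1\pi\int_0^\pi Y_t\sin^5\varphi\sin5\varphi\,d\varphi=\frac{5(2t_3-t_1)}{64}.
\end{gathered}
\end{equation}
So the contribution (\ref{term}) of $k=m$ to $\langle\Phi_m\rangle$ tends to $\mathcal At^{(m)}$, where $\mathcal A$ is a fixed invertible $3\times3$ matrix.

We modify the third component at the midpoints $m=m_{ii'}$ with $i<i'$. Write $k_i=m-r$ and $k_{i'}=m+r$. The definitions give
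\begin{equation}\label{prod}
u_{k_i,l}\,u_{k_{i'},l'}=Q^{r(l-l')-5r^2}(s/Q^m)^{l+l'}e_m^2,\qquad
|(s/Q^m)^{l+l'}e_m^2|\le\lambda_m^4 .
\end{equation}
Put $\gamma_{ii'}=Q^{r-5r^2}$ and $U_i=u_{k_i,2}+u_{k_i,3}$. Replace the third component of $\Phi_m$ by
\[
\frac1{2\gamma_{ii'}}\re\big(U_i\overline{U_{i'}}+2U_iU_{i'}\big).
\]
The pair $(l,l')=(3,2)$ contributes exactly the old third component, because $u_{k_i,3}\overline{u_{k_{i'},2}}$ is imaginary. By (\ref{prod}), the other three pairs contribute at most $C\lambda_m^2/Q$.

By (\ref{term}), (\ref{leak}), (\ref{local}) and bounded convergence, the modified functions satisfy
\[
(\langle\Phi_m\rangle)_m=(\mathcal At^{(m)})_m+\mathbf b+\mathbf M\mathbf t,
\]
where $\|\mathbf b\|_\infty$ and $\|\mathbf M\|_{\infty\to\infty}$ tend to zero as $Q\to\infty$, uniformly in $N$. Fix a rational $c_0$ with $0<c_0\le1/(120\|\mathcal A^{-1}\|_{\infty\to\infty})$. Take $Q$ so large that $\|\mathbf b\|_\infty\le c_0$ and $\|\mathcal A^{-1}\|\,\|\mathbf M\|\le1/2$. Then any values of modulus at most $c_0$ can be prescribed for all components of all $\langle\Phi_m\rangle$, and the unique solution satisfies $\|\mathbf t\|_\infty\le1/30$.

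Let $c_1=c_0Q^{-5K^2}$. Prescribe the third component to be $c_0$ at each $m=k_i$, and $-c_1/\gamma_{ii'}$ at $m=m_{ii'}$ when $ii'\in\mathcal E$. Prescribe zero for all other components. Since $u_{k,2}\overline{u_{k,3}}$ is imaginary, we obtain
\begin{equation}\label{design}
\langle\re u\rangle=0,\qquad
\mathcal B(u_{k_i,2},u_{k_i,3})=2c_0,\qquad
\mathcal B(U_i,U_{i'})=\begin{cases}-2c_1,&ii'\in\mathcal E,\\0,&ii'\notin\mathcal E,\ i\ne i'.\end{cases}
\end{equation}

\medskip\noindent\emph{Step 4: the reduction.}
By Lemma 2.5, only the corners of (\ref{fam}) matter. Suppose that $x_i\ne y_i$ at a corner, and reverse the sign of $y_i$. The term $4c_0x_iy_i$ of $\mathcal B(u,u)$ increases by $8c_0$. By (\ref{prod}), all other terms together change by at most $C\sum_{r\ge1}Q^{r-5r^2}$. We fix $Q$ so large that this is less than $8c_0$. Then $x=y$ at every corner that maximizes $\mathcal B(u,u)$. By (\ref{design}),
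\[
\max_{\rm corners}\mathcal B(u,u)=q_0+8c_1\operatorname{maxcut},\qquad
q_0=\sum_i\mathcal B(U_i,U_i)-4c_1|\mathcal E| .
\]
Choose $\delta=2^{-\poly(N)}$ so that the remainder in (\ref{taylor}) is at most $c_1\delta^2$.

The coefficients of the linear system for $\mathbf t$ are sums of residues at the rational poles $-Q^k$. They are rational and computable in time $\poly(N)$, and hence so are $\mathbf t$, $w$, $\langle1\rangle$ and $q_0$. By polynomial root finding \cite{Pan}, the spectral factor $g$ of $w$ can be computed to polynomially many bits in polynomial time. Moreover $\|s^k/h\|_2\le2\|s^k/h^0\|_2\le2^{\poly(N)}$ for $k<n$. We can therefore find a rational $\tilde g$ of degree less than $n$ such that $\|\tilde g/h\|_2^2$ is within $c_1\delta^2$ of $\|g/h\|_2^2$ throughout (\ref{fam}).

Let $\cP$ consist of the plants $(\tilde g,\,h-\tilde g)$. Then
\[
\Big|\max_{\cP}J_2-\langle1\rangle-\delta^2(q_0+8c_1\operatorname{maxcut})\Big|\le2c_1\delta^2 .
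\]
Hence the graph has a cut with at least $k$ edges if and only if
$\max_{\cP}J_2\ge\langle1\rangle+\delta^2(q_0+8c_1k-4c_1)$.
\eop

\section{Conclusions}

The worst-case $H^\infty$ sensitivity of an interval system is determined by twelve plants, whereas its exact worst-case $H^2$ performance is NP-hard to compute. Independence of the order survives in a different form: to any fixed accuracy, the frequency responses of the family are the paths of a graph of bounded width. This gives a polynomial-time approximation scheme for the $H^2$ norm under unity feedback at any fixed stability margin. Under the bound (\ref{kappa}), it also handles other controllers, $H^p$ norms and time responses.

The constants are large, and we make no claim of practical efficiency. We have not determined whether the dependence on $\mu$ in Theorem 2.3 can be removed. Nor have we determined whether the running time can be made polynomial in $1/\varepsilon$, since Theorem 2.1(ii) bounds only the width of a trellis and not the cost of all algorithms.

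\end{document}
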